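# Typed Gaussian Models Tolerate Non-Gaussian Noise when Offsets Are Small

Claude

*Autonomous unpublished manuscript*

## Abstract

A typed offset model divides a continuous state space into regions and fits one Gaussian to each region and action. Such models have produced good policies from plainly non-Gaussian data, yet their guarantees require the model to be accurate in variational distance. We prove that matching two moments suffices when the mean offset of a step is small compared with its noise. We assume type boundaries of bounded algebraic degree, well-conditioned covariances, bounded fourth moments, and rewards that are Lipschitz within each type. Suppose the ratio of offset to noise is of order $\sqrt h$ and each type lets the agent move in every direction. Then, for every discount factor $\gamma\ge 1-h$, the optimal policy of the Gaussian model loses at most $Ch^\kappa$ of normalized value in the real world. Without the assumption on directions, the bound is multiplied by $h/(1-\gamma)$. The constants are not explicit and depend on the dimension, but they do not depend on the discount factor or on how the regions meet. It follows that a learner storing only means and covariances is probably approximately correct down to this accuracy.

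**Keywords:** reinforcement learning, provably efficient learning, model misspecification

## 1. Introduction

An agent in a continuous world seldom sees a state twice, so it must share what it learns between states. Brunskill et al. (2009) proposed dividing the state space into types, such as highway and side street, and fitting one Gaussian to the change of state for each type and action. They proved that their algorithm, CORL, is probably approximately correct (PAC-MDP) when the world has exactly this form. Their case for the model rested on a broader hypothesis: that it approximates real dynamics well enough to yield good policies. They supported this with experiments, including one on recorded car speeds that were not Gaussian. We ask when the hypothesis can be proved.

PAC-MDP analyses usually compare model and world one transition at a time, in variational distance (Kearns and Singh, 2002; Abbeel and Ng, 2005). That cannot help here, because discrete noise is at the maximum variational distance from every Gaussian. Wasserstein comparisons require Lipschitz dynamics (Asadi et al., 2018), and typed dynamics jump. One can instead learn the whole noise distribution when a single discrete law is shared across states (Leffler et al., 2007; Wan et al., 2024). This says nothing about the Gaussian model, and it does not apply when the shape of the noise varies from state to state.

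A second line of work explains why two moments often suffice: both systems are close to one controlled diffusion (Kushner and Dupuis, 2001). Error bounds of this kind appear in Braverman et al. (2020), Krylov (2020), Abeille et al. (2022) and Javeed and Milz (2026). They rely on regular coefficients or a smooth value function. Krylov and Liptser (2002) allow discontinuous coefficients and identify the equation satisfied by a limit, but they do not address uniqueness or rates.

The discontinuities are a real obstacle. From dimension three on, measurable coefficients need not determine a diffusion, even without control (Nadirashvili, 1997). Bass and Pardoux (1987) proved that they do when the covariance is constant on polyhedra, and Cerutti et al. (1991) treated certain countable sets of discontinuities. These results are qualitative and involve no control. Moreover, the usual $W^{2,p}$ estimates can fail for piecewise constant coefficients (Dong and Kim, 2014). We know of no published error bound for a controlled system whose covariances jump across boundaries with corners.

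We study the dynamics

$$s'=s+h\beta_{at}+\sqrt h\,\varepsilon, \tag{1}$$

where $a$ is the action, $t$ is the type of $s$, and $\varepsilon$ has mean zero and covariance $\Sigma_{at}$. Subject to a fourth-moment bound, the law of $\varepsilon$ is arbitrary and may differ at every state. The parameter $h$ can be read as the time between decisions, and $\sqrt h$ measures the offset relative to the noise. The types may be any regions cut out by polynomials of bounded total degree, including regions with cusps or with features thinner than one step.

Under the bounds of Section 2.1, we show that a Gaussian model with the right moments gives the right value and a good policy, up to a power of $h$. If the agent can move in every direction, the error does not grow with the horizon. The main step shows that the error made at type boundaries is small under every policy, including policies that keep returning to the worst corner of the map.

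Section 2 gives the setting and a learning algorithm. Section 3 contains the analysis, with three lemmas deferred to the appendices. Section 4 gives examples that mark the limits of the result, and Section 5 concludes.

## 2. A Two-moment Offset-dynamics Reinforcement Learner

We first fix the model and then describe a variant of CORL.

### 2.1 Background

The state space is $\mathbb R^N$ and the action set $A$ is finite. A known Borel map $t(s)$ assigns each state one of $N_T$ types. We assume that it is constant on each connected component of $\mathbb R^N\setminus\Gamma$, where $\Gamma$ is the zero set of a nonzero polynomial $p$ of degree at most $D$. Types on $\Gamma$ itself are arbitrary. We write $\Gamma_r$ for the closed $r$-neighborhood of $\Gamma$.

Fix $\Lambda\ge1$, and let $\mathcal S$ be the set of symmetric matrices with eigenvalues in $[1/\Lambda,\Lambda]$. The reward is known and equals $R(s,a)=R_{a,t(s)}(s)$, where each $R_{at}:\mathbb R^N\to[0,1]$ is $\Lambda$-Lipschitz. A *typed world* $M$ follows Equation 1. The law of $\varepsilon$ depends measurably on $(s,a)$, and

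$$|\beta_{at}|\le\Lambda,\qquad \mathbb E\varepsilon=0,\qquad \mathbb E\varepsilon\varepsilon^\top=\Sigma_{at}\in\mathcal S,\qquad \mathbb E|\varepsilon|^4\le3N^2\Lambda^2 .$$

Gaussian noise satisfies the last bound. We take $h\in(0,1/2]$ and write the discount factor as $\gamma=1-\lambda h$ with $\lambda\in(0,1]$.

For a Borel policy $\pi$, possibly history dependent, started at $s$, put

$$\langle F\rangle=(1-\gamma)\,\mathbb E\sum_{j\ge0}\gamma^jF(s_j,a_j).$$

Values are normalized, so $V^\pi(s)=\langle R\rangle\in[0,1]$ and $V^*=\sup_\pi V^\pi$.

A *Gaussian model* $\hat M$ is a typed world with the same types, rewards, $h$ and $\gamma$, with Gaussian noise and parameters $(\hat\beta_{at},\hat\Sigma_{at})$. Its transition operators are $\hat P_a$ and its optimal value is $\hat V$. Its moment error at $(s,a)$ is

$$\eta(s,a)=|\hat\beta_{at}-\beta_{at}|+\|\hat\Sigma_{at}-\Sigma_{at}\|_F .$$

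To allow for approximate planning, call a policy *$\zeta$-greedy* if it only takes actions with

$$(1-\gamma)R(s,a)+\gamma\hat P_a\hat V(s)\ge\hat V(s)-(1-\gamma)\zeta.$$

A world or model is *steerable* if, for every type $t$ and unit vector $e$, some action has $\beta_{at}\cdot e\ge1/\Lambda$. Four compass moves in the plane are an example.

### 2.2 Algorithm

Like CORL and R-max (Brafman and Tennenholtz, 2002), the algorithm separates known from unknown type-action pairs. It expresses optimism differently, by letting the planner choose the parameters of an unknown pair. Fix a finite list of *options* $(\beta,\Sigma)$ that obey the parameter bounds with $2\Lambda$ in place of $\Lambda$, and whose convex hull contains $\{|\beta|\le\Lambda\}\times\mathcal S$.

**Algorithm 1** (inputs $N_{at}$ and $\zeta$)

1. Mark every pair unknown.
2. Build a Gaussian model whose actions consist of an action and an option. A known pair uses its estimated parameters, and an unknown pair uses the chosen option.
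3. Compute a $\zeta$-greedy policy. Follow it, ignoring the options, until some unknown pair has been tried $N_{at}$ times.
4. From that pair's observed changes of state $o_i$, compute $\hat\beta=\sum_i o_i/(hN_{at})$ and $\hat\Sigma=\sum_io_io_i^\top/(hN_{at})$. Project them onto $\{|\beta|\le\Lambda\}$ and $\mathcal S$, mark the pair known, and return to step 2.

## 3. Learning Complexity

We collect the classical results that we use, and then analyze the model and the algorithm.

### 3.1 Preliminaries and Framework

Unless stated otherwise, positive constants $C,c,\kappa$, and those in $O(\cdot)$, depend only on $(N,D,|A|,\Lambda)$ and may change from line to line. We write $B(x,r)$ for an open ball and $B_r=B(0,r)$. An *Itô process* always has drift at most $\Lambda$ and covariance rate in $\mathcal S$.

The following facts hold for all sufficiently small $\alpha>0$. We fix such an $\alpha$, also small enough for Lemma 3, and put $\sigma=\alpha/2$.

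**(F1)** (Krylov and Safonov; see Gilbarg and Trudinger, 2001, Chapter 9.) Let $v\in C^2$ solve $\frac12\operatorname{tr}(\Sigma(x)\nabla^2v)+b(x)\cdot\nabla v=f$ in $B_1$, with $\Sigma(x)\in\mathcal S$ and $|b|\le\Lambda$. Then $\|v\|_{C^\alpha(B_{1/2})}\le C(\sup|v|+\sup|f|)$. If $v\ge0$, Harnack's inequality $\sup_{B_{1/2}}v\le C(v(0)+\sup|f|)$ holds.

**(F2)** (Evans and Krylov; see Safonov, 1989; Caffarelli and Cabré, 1995.) Consider the Bellman equation

$$\sup_\omega\big[\tfrac12\operatorname{tr}(\Sigma_\omega\nabla^2v)+b_\omega\cdot\nabla v+f_\omega\big]=c_0v,\qquad c_0\in\{0,1\},$$

where $\Sigma_\omega(x)\in\mathcal S$ and the coefficients are bounded in $C^\alpha$ uniformly in $\omega$. The Dirichlet problem in a ball with continuous data has a classical solution, and

$$\|v\|_{C^{2,\alpha}(B_{1/2})}\le C\big(\sup\nolimits_{B_1}|v|+\sup\nolimits_\omega\|f_\omega\|_{C^\alpha(B_1)}\big).$$

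Here $C$ also depends on the $C^\alpha$ bounds for $\Sigma_\omega$ and $b_\omega$. With constant coefficients, viscosity solutions are classical.

**(F3)** (Krylov, 1980; Bass, 1998.) Let $r\le1$. An Itô process started at $x$ leaves $B(x,r)$ in mean time between $cr^2$ and $Cr^2$. Started in $B(x,r)$, it hits a closed subset filling a given fraction of that ball before leaving $B(x,2r)$, with probability bounded below in terms of the fraction. It follows a given curve of length $\ell r$ from its starting point to within $\ell'r$, with probability bounded below in terms of $\ell$ and $\ell'$. Stochastic differential equations with Borel coefficients obeying these bounds have weak solutions.

For a model $\hat M$ we use the operators

$$L_a\varphi=\hat\beta_{a,t(s)}\cdot\nabla\varphi+\tfrac12\operatorname{tr}(\hat\Sigma_{a,t(s)}\nabla^2\varphi),\qquad L^h_a\varphi=(\hat P_a\varphi-\varphi)/h .$$

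In terms of $W=\hat V/\lambda$, its Bellman equation is

$$\max_a\,[R+\gamma L_a^hW]=\lambda W. \tag{2}$$

An action is $\zeta$-greedy exactly when it comes within $\zeta$ of this maximum.

### 3.2 Analysis

We prove two results. The first replaces the variational-distance simulation lemma, and the second applies it to learning.

**Theorem 1** *There are $C,\kappa>0$, depending only on $(N,D,|A|,\Lambda)$, with the following property. Let $M$ be a typed world and $\hat M$ a Gaussian model. Put $H=1$ if $\hat M$ is steerable and $H=1/\lambda$ otherwise. Run a policy $\pi$ in $M$ from any state $s$.*

*(a) For every $\pi$, $\;V^\pi(s)\le\hat V(s)+CH(h+\langle\eta\rangle)^\kappa$.*

*(b) If $\pi$ is $\zeta$-greedy for $\hat M$, then $V^\pi(s)\ge\hat V(s)-\zeta-CH(h+\langle\eta\rangle)^\kappa$.*

*In particular, if the means and covariances agree, then $|V^*-\hat V|\le CHh^\kappa$, and every policy that is exactly greedy for $\hat M$ is $2CHh^\kappa$-optimal in $M$ from every state.*

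**Theorem 2** *There are $C,\kappa>0$, depending on the same quantities, with the following property. Let $M$ be a typed world, with $H=1$ if it is steerable and $H=1/\lambda$ otherwise. Let $K=N_T|A|$, let $\epsilon,\rho\in(0,1)$, and put $\eta_0=(\epsilon/CH)^{1/\kappa}$. Suppose $h\le\eta_0$. Run Algorithm 1 with $\zeta=\epsilon/2$ and $N_{at}=\lceil CK/(h\eta_0^2\rho)\rceil$. With probability at least $1-2\rho$, the algorithm, viewed as a non-stationary policy, is $\epsilon$-optimal from its current state on all but*

$$\frac{CK\log(1/\eta_0)}{\eta_0\,\rho}\Big(N_{at}+\frac1{1-\gamma}\Big)$$

*time steps.*

**Proof of Theorem 1** We construct a smooth function $u$ close to $W$ and expand it to second order along the real trajectory, as in Lindeberg's proof of the central limit theorem. Away from $\Gamma$, the expansion sees only two moments. Near $\Gamma$ it makes a large error at each step, and a barrier function shows that these errors have a small total.

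We may assume that $h+\langle\eta\rangle$ is below a small constant, since otherwise the theorem is trivial. We begin with two properties of the Gaussian model, proved in Appendix B.

**Lemma 3** *Let $S=1+\sup_{x,x'}|W(x)-W(x')|/(1+|x-x'|)$. For small $h$ we have $S\le CH$, and*

$$|W(x)-W(x')|\le CS\,(|x-x'|+h^{1/4})^\alpha\qquad\text{whenever }|x-x'|\le1.$$

Divide the rewards and $\zeta$ by $S$. From now on we may therefore assume that $|W(x)-W(x')|\le1+|x-x'|$ and prove the theorem with $H=1$.

**Lemma 4** *If $\sqrt h\le d\le1$ and $s\notin\Gamma_d$, there is a quadratic polynomial $Q$ such that, for all $x$,*

$$|W(x)-Q(x)|\le Cd^{-3}(|x-s|+\sqrt h)^{2+\sigma}.$$

Let $\delta\ge h^{1/4}$ be small. A superscript $\delta$ denotes convolution in the state with a smooth symmetric probability kernel supported in $B_\delta$. Let $L_a^\delta$ be $L_a$ with its coefficients convolved in this way, so that $L_a^\delta=L_a$ off $\Gamma_\delta$. Let $u$ solve

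$$u=\max_a\,[L_a^\delta u+R^\delta]+(1-\lambda)W^\delta\qquad\text{on }\mathbb R^N. \tag{3}$$

To obtain $u$, note that $W^1$, the convolution at scale one, has bounded first and second derivatives, and that $0\le\lambda W\le1$. Thus $W^1+C$ is a supersolution and $W^1-C$ is a subsolution. Solving on growing balls by (F2) gives a solution with $|u-W|\le C$.

By (F1) and Lemma 3, $u$ and $W^\delta$ have bounded $C^\alpha$ seminorms on unit balls. Applying (F2) at scale $\delta$ gives

$$m:=1+|\nabla u|+|\nabla^2u|\le C\delta^{-2},\qquad[\nabla^2u]_\alpha\le C\delta^{-2-\alpha}.$$

Let $\Delta(s,a)$ be the amount by which action $a$ falls short of the maximum in Equation 3. Then $0\le\Delta\le Cm$.

The next lemma carries the main difficulty. It is proved in Appendix A.

**Lemma 5 (Boundary Lemma)** *For $\delta\le d\le c$ there is a function $\Phi$ with $0\le\Phi\le Cd^\kappa$ and $\|\Phi\|_{C^{2,\alpha}}\le C\delta^{-3}$ such that, at every state and for every action,*

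$$L_a\Phi+m\,\mathbf 1_{\Gamma_d}\le Cd^\kappa .$$

We take $\kappa\le\alpha$ in this lemma. It allows us to express the loss of any policy through $\Delta$.

**Lemma 6 (Simulation Lemma)** *Let $\xi=\delta^{-3}(h^{\alpha/2}+\langle\eta\rangle)$. Then $\sup|u-W|\le C(\delta^\kappa+\xi)$, and every policy in $M$ satisfies*

$$\langle m\mathbf 1_{\Gamma_d}\rangle\le C(d^\kappa+\xi)\quad(\delta\le d\le c),\qquad \hat V(s)-V^\pi(s)=\langle\Delta\rangle+O(\delta^\kappa+\xi).$$

**Proof** For $\vartheta\in(0,1]$, define $\langle\cdot\rangle_\vartheta$ and $\xi_\vartheta$ using the discount factor $1-\vartheta h$. For $\varphi\in\{u,\Phi\}$, Taylor's theorem and the moment bounds give

$$\varphi(s)-(1-\vartheta h)\,\mathbb E\varphi(s')=h\big[\vartheta\varphi-L_a\varphi+O\big(\delta^{-3}(h^{\alpha/2}+\eta)\big)\big].$$

Summing along the trajectory yields

$$\vartheta\varphi(s)=\langle\vartheta\varphi-L_a\varphi\rangle_\vartheta+O(\xi_\vartheta). \tag{4}$$

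With $\varphi=\Phi$, Lemma 5 gives $\langle m\mathbf 1_{\Gamma_d}\rangle_\vartheta\le C(d^\kappa+\xi_\vartheta)$. Next, Equation 3 gives

$$u-L_au=R+(1-\lambda)W+\Delta+O(\delta^\alpha+m\mathbf 1_{\Gamma_\delta}).$$

Equation 4 with $\varphi=u$ therefore becomes

$$\vartheta u(s)=\langle R+(1-\lambda)W-(1-\vartheta)u+\Delta\rangle_\vartheta+O(\delta^\kappa+\xi_\vartheta). \tag{5}$$

First apply Equation 5 in the world $\hat M$ itself, with $\vartheta=1$ and $\eta=0$. Since $\Delta\ge0$, and some policy has $\Delta=0$,

$$u(s)=\sup_\pi\,\langle R+(1-\lambda)W\rangle_1+O(\delta^\kappa+\delta^{-3}h^{\alpha/2}).$$

Put $b=(1-h)/\gamma=1+O(h)$. Equation 2 can be rewritten as

$$\max_a\,[bR+(1-b\lambda)W+(1-h)L^h_aW]=W.$$

So $W$ is the optimal value at discount $1-h$ for a reward equal to $R+(1-\lambda)W+O(h)$. This proves the bound on $u-W$.

Now apply Equation 5 in $M$ with $\vartheta=\lambda$. The terms in $W$ and $u$ on the right cancel up to the error just bounded, and $\lambda u$ differs from $\hat V$ by at most that error. ∎

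Choose $\delta=(h+\langle\eta\rangle)^{\alpha/12}$, so that $\xi\le2\delta^3$. Part (a) follows from Lemma 6 because $\Delta\ge0$.

For part (b), put $r=\delta^{\kappa/3}$ and $d=r^{\sigma/4}$. For small $\delta$ we have $\sqrt h\le r\le d/4$ and $\delta\le d/2$. Fix $s\notin\Gamma_d$. By (F2), $m\le Cd^{-2}$ and $[\nabla^2u]_\alpha\le Cd^{-3}$ on $B(s,d/4)$.

Let $Q$ be the polynomial of Lemma 4. On $B(s,r)$ it differs from the second-order Taylor polynomial of $u$ by $O(r^3+d^{-3}r^{2+\sigma})$. The first and second derivatives of $Q$ and $u$ at $s$ therefore differ by $O(r+d^{-3}r^\sigma)=O(d)$. Lemma 4 also gives $L^h_a(W-Q)(s)=O(d^{-3}h^{\sigma/2})=O(d)$. Hence, for every action,

$$R+\gamma L_a^hW=R^\delta+L^\delta_au+O(d)\qquad\text{at }s.$$

A $\zeta$-greedy action thus has $\Delta\le\zeta+Cd$ off $\Gamma_d$. On $\Gamma_d$ we use $\Delta\le Cm$. Lemma 6 gives $\langle\Delta\rangle\le\zeta+Cd^\kappa$. Since $d$ is a fixed power of $h+\langle\eta\rangle$, part (b) follows with a smaller $\kappa$. ∎

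**Proof of Theorem 2** We follow the explore-or-exploit argument of Strehl et al. (2006). Theorem 1 is applied with the options included among the actions and with $\Lambda$ enlarged by a constant factor.

Before projection, the estimation errors are martingale averages with second moment $O(1/(hN_{at}))$, plus a bias $O(h)$. Projection does not increase them. By Chebyshev's inequality and a union bound, with probability at least $1-\rho$ every pair that ever becomes known has error $O(\eta_0)$. Consider a time $j$ at which all known pairs are this accurate. The current model is then steerable if $M$ is.

The model is also optimistic. By randomizing over options within it, one can simulate a typed world $M'$ whose moments are within $O(\eta_0)$ of those of $M$. Theorem 1 compares both $M'$ and $M$ with the Gaussian model that has the true moments. Hence $\hat V\ge V^*_{M'}\ge V^*-O(H\eta_0^\kappa)$.

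Let $\pi$ be the current policy and $J=\lceil\log(1/\eta_0)/(1-\gamma)\rceil$. Over the next $J$ steps of the algorithm, define

$$Y_j=(1-\gamma)\cdot\#\{\text{visits to unknown pairs}\}+\mathbf 1\{\text{some pair becomes known}\},$$

and let $y_j$ be its conditional expectation at time $j$. The algorithm follows $\pi$ until a pair becomes known, and $\gamma^J\le\eta_0$. Its value is therefore at least $V^\pi(s_j)-\eta_0-y_j$, and under $\pi$ we have $\langle\eta\rangle=O(\eta_0+y_j)$.

If $y_j\le\eta_0$, Theorem 1(b) bounds the algorithm's loss by $\zeta+O(H\eta_0^\kappa)$. This is at most $\epsilon$ when the constant in $\eta_0$ is large. Finally, $\sum_jY_j\le JK((1-\gamma)N_{at}+1)$ always. The expected number of times with $y_j>\eta_0$ is at most this quantity divided by $\eta_0$, and Markov's inequality completes the proof. ∎

### 3.3 Discussion

Theorem 1 concerns the policy that a Gaussian planner actually returns. This needs more than agreement of optimal values, because discrete noise can confine the agent to a set of states that the Gaussian model visits with probability zero. Lemma 4 supplies the pointwise control needed on such sets.

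In a steerable world, the number of samples $N_{at}$ does not depend on $\gamma$, and the mistake bound is linear in $1/(1-\gamma)$ at fixed normalized accuracy. In the analysis of Brunskill et al. (2009), $N_{at}$ itself grows polynomially with the horizon. On the other hand, their bound is polynomial in $N$, allows large offsets, and reaches any accuracy. Our constants come from compactness arguments, and we make no claim about their growth with $N$. Like them, we do not bound the cost of planning by a polynomial.

## 4. Examples

Three examples show what the assumptions contribute. In each, the model has exactly the right moments, the agent starts at the origin, and we use coordinates $x=s/\sqrt h$.

### 4.1 Large Offsets

Take $N=1$, $h=1/4$, offsets $-1,0,1$ and reward $\mathbf 1\{|x|<1/2\}$. The noise is $\pm3$ with probability $1/18$ each and is zero otherwise. This world is steerable.

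Let the agent move toward zero and wait there. The mean change in $|x|$ is $1/3$ at zero and at most $-2/3$ elsewhere. The discounted average of these changes is nonnegative, so $V^*(0)\ge2/3$. A unit Gaussian gives mass below $0.39$ to every unit interval, so $\hat V(0)\le1-\gamma+0.39$. A long horizon therefore cannot substitute for small $h$.

### 4.2 A Long Horizon without Steering

Take one action, $x=(y,z)$, $\mu=\sqrt h$ and reward $\mathbf 1\{z>0\}$. The coordinate $y$ moves by $\pm1$ with mean $-\mu\operatorname{sign}y$. The coordinate $z$ moves by $\mu\mathbf 1\{y=0\}$ plus an independent unit Gaussian.

Let $n_j$ count the visits to $y=0$ before time $j$. Then $|y_j|-n_j+\mu(j-n_j)$ is a martingale with bounded increments. It follows that $z_j\ge hj/2-O_P(\sqrt j)$. With $1-\gamma=h^3$, the true value tends to $1$ as $h\to0$. The Gaussian model never returns to the line, and its value tends to $1/2$. Some dependence on the horizon is thus unavoidable without steering.

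### 4.3 Unbounded Degree

Take $N=1$, $\lambda=1$, zero offset and noise $\pm1$. Give reward one within $1/10$ of each integer in $[-1/h,1/h]$, and zero elsewhere. The true value tends to $1$, while $\hat V(0)\le h+1/4$. There are only two types, so a bound on $N_T$ cannot replace the bound on $D$.

## 5. Conclusion and Future Work

For small offsets, well-conditioned noise and boundaries of bounded degree, a typed Gaussian model needs only the right means and covariances to produce a good policy. When the agent can steer, this remains true however long the horizon. This proves the modeling hypothesis of Brunskill et al. (2009) in the small-offset regime.

The theorem does not explain their traffic experiment, in which cars only move forward. Section 4.1 shows that a result for large offsets needs further assumptions, and finding natural ones is open. So is the dependence of $C$ and $\kappa$ on the dimension.

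## Appendix A. The Boundary Lemma

We measure how far a function is from affine near $\Gamma$, integrate this along trajectories, and show that the result decays with the scale. The proof is an induction on the number of directions in which the map is constant. It borrows the compactness iteration of Caffarelli (see Caffarelli and Cabré, 1995), the dimension reduction of Federer (1970) and the hole-filling device of Widman (1971).

### A.1 Definitions

A *map* consists of a polynomial $p$ of degree at most $D$, with coefficient vector of unit length, together with locally constant functions $\Sigma_a:\mathbb R^N\setminus\Gamma\to\mathcal S$. *Rescaling at $(x,r)$* substitutes $x+r\,\cdot$ for the state and divides time by $r^2$. The rescaled polynomial, normalized, is $p_{x,r}$. Let $\mathcal P_k$ be the compact set of unit polynomials that are invariant under translation along some $k$-dimensional subspace.

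A *$\delta$-solution* is a locally uniform limit of $C^2$ functions $v$, each satisfying an equation

$$\max_a\big[\tfrac12\operatorname{tr}(\Sigma_a'\nabla^2v)+b_a\cdot\nabla v+f_a\big]=0. \tag{6}$$

The coefficients are Borel, with $\Sigma'_a\in\mathcal S$, $|b_a|,|f_a|\le\delta$, and $\|\Sigma'_a-\Sigma_a\|\le\delta$ off $\Gamma_\delta$. A *solution* is a $\delta$-solution for every $\delta>0$. Solutions are preserved by rescaling, by positive multiples and by adding affine functions. By stability of viscosity solutions and (F2), a solution is $C^{2,\alpha}$ off $\Gamma$ and satisfies $\max_a\operatorname{tr}(\Sigma_a\nabla^2v)=0$ there.

A *$\delta$-path* is an Itô process with drift at most $\delta$ whose covariance rate is within $\delta$ of $\operatorname{conv}\{\Sigma_a(X_t):a\in A\}$ whenever $X_t\in B_4\setminus\Gamma_\delta$. A *path* is a $0$-path.

For compact $U$, let $\tau_U=\inf\{t:X_t\notin U\}$. Given a class of processes, put

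$$G_U(f)=\sup\mathbb E\int_0^{\tau_U}f(X_t)\,dt,$$

with the supremum over the class and all starting points. The class is that of paths unless stated otherwise. Every class we use is closed under restarting at stopping times. For a continuous function $v$, define

$$\mathcal E(x,r)=r^{1+\sigma}+\min_{\ell\text{ affine}}\ \sup_{B(x,r)}|v-\ell|,\qquad g_r(x)=r^{-2}\mathcal E(x,r)\mathbf 1_{\Gamma_r}(x).$$

A map is *good* if $G_{\bar B_2}(g_\theta)\to0$ as $\theta\to0$, uniformly over solutions on $B_4$ with $|v|\le1$.

We use two observations repeatedly.

*Averaging.* Let $f,g\ge0$, let $r\le1$, and let $U'$ be the closed $r$-neighborhood of $U$. Suppose $G_{\bar B(x,r)}(f)\le r^2\inf_{\bar B(x,r)}g$ for all $x\in U$. Then every process in the class satisfies

$$\mathbb E\int_0^{\tau_U}f\le C_1\,\mathbb E\int_0^{\tau_{U'}}g. \tag{7}$$

To see this, cut the trajectory each time it leaves the ball of radius $r$ about the previous cut. By (F3), each piece has conditional mean duration at least $r^2/C_1$. Sum over the pieces that begin by time $\tau_U$.

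*Limits.* If $X^i$ are $\delta_i$-paths with $\delta_i\to0$, and $f\ge0$ is bounded and upper semicontinuous, then

$$\limsup_i\ \mathbb E\int_0^{\tau_U}f(X^i_t)\,dt\le G_U(f). \tag{8}$$

Indeed, we may assume that the processes start in $U$, and then they and their quadratic variations are tight. Any limit is a path, because the constraints on the covariance are closed, convex and locally constant on $B_4\setminus\Gamma$. The exit time is an upper semicontinuous function of the trajectory and has uniformly bounded second moment. The reverse Fatou lemma gives Equation 8.

### A.2 From Goodness to a Rate

**Lemma 7** *Suppose every map with $p\in\mathcal P_k$ is good. Then there is $\delta_0>0$ with the following property. Each map with $\operatorname{dist}(p,\mathcal P_k)\le\delta_0$ has a number $\theta'\in[\delta_0,1]$ such that, for the class of $\delta_0$-paths and every $\delta_0$-solution on $B_4$ bounded by one,*

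$$G_{\bar B_2}(g_{\theta'})\le1/(50C_1).$$

**Proof** Otherwise take counterexample maps with $\delta_i\to0$. Along a subsequence, $p_i\to p\in\mathcal P_k$. The set $\{p\ne0\}$ has finitely many components, and $p_i$ eventually has no zero on any given compact subset of it. Along a further subsequence, the covariances therefore converge locally uniformly on $\{p\neq0\}$. The limit map is good. Choose $\theta'\le1/2$ such that it satisfies $G_{\bar B_2}(g_{2\theta'})\le1/(400C_1)$ for all solutions bounded by one.

For large $i$, some function $v_i$ and process $X^i$ violate the conclusion at this $\theta'$. They are $\delta_i'$-solutions and $\delta'_i$-paths of the limit map, with $\delta'_i\to0$. By (F1), a subsequence of the $v_i$ converges to a solution $v$. On $\bar B_2$, the function $g_{\theta'}$ of $(v_i,p_i)$ is eventually at most four times the function $g_{2\theta'}$ of $(v,p)$. This contradicts Equation 8. ∎

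Now fix a map, a function $v$ and a class of processes. Call $(x,r)$ *admissible* if three conditions hold after rescaling at $(x,r)$:

- the polynomial is within $\delta_0$ of $\mathcal P_k$;
- the processes are $\delta_0$-paths;
- $(v-\ell)/\mathcal E(x,4r)$ is a $\delta_0$-solution on $B_4$, where $\ell$ attains the minimum in $\mathcal E(x,4r)$.

**Lemma 8** *Assume the hypothesis of Lemma 7, and let $\theta\le r_0\le1$. Suppose every $(x,r)$ with $B(x,4r)\subset B(x_0,4r_0)$ and $r\ge\theta/\delta_0$ is admissible. Then*

$$G_{\bar B(x_0,r_0)}(g_\theta)\le C_2(\theta/r_0)^\kappa\,\mathcal E(x_0,4r_0).$$

**Proof** Define $\kappa$ by $(5/\delta_0)^\kappa=2$. We prove the inequality for all $(x,r)$ with $r\ge\theta$ and $B(x,4r)\subset B(x_0,4r_0)$, by induction on the scale. Its left side vanishes unless $x\in\Gamma_{2r}$. For $r\le5\theta/\delta_0$, the inequality follows from the exit time bound, with a suitable $C_2$.

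For larger $r$, take $\theta'$ from Lemma 7 for the rescaled map, and put $r'=\theta'r/5\in[\theta,r/5]$. For $x'\in\bar B(x,r)$,

$$\mathcal E(x',4r')\mathbf 1_{\Gamma_{2r'}}(x')\le25r'^2\inf_{\bar B(x',r')}g_{5r'} .$$

The induction hypothesis, Equation 7 and Lemma 7 now give

$$G_{\bar B(x,r)}(g_\theta)\le25C_1C_2(\theta/r')^\kappa\,G_{\bar B(x,2r)}(g_{\theta'r})\le\tfrac12C_2(\theta/r')^\kappa\,\mathcal E(x,4r).$$

The last step also uses $\mathcal E(x,4r)\ge r^{1+\sigma}$. Since $(r/r')^\kappa\le2$, the induction closes. ∎

### A.3 Gaining a Symmetry

Let $p\in\mathcal P_k$ with $k<N$. Use orthogonal coordinates $x=(y,z)\in\mathbb R^n\times\mathbb R^k$ in which $p$, and hence the whole map, depends only on $y$.

**Lemma 9** *For each $\delta_0>0$ there are a finite set $Z_0\subset\mathbb R^n$ and $c>0$, depending on $p$ and $\delta_0$, such that $\operatorname{dist}(p_{x,r},\mathcal P_{k+1})\le\delta_0$ whenever $|y|\le4$ and $r\le c\min(1,\operatorname{dist}(y,Z_0))$.*

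**Proof** Let $\mathcal B$ be the semialgebraic set of $(y,r)$, with $|y|\le4$ and $0<r\le1$, for which $q=p_{x,r}$ is at distance at least $\delta_0$ from $\mathcal P_{k+1}$. Write $w$ for the argument of $q$, and $\Pi$ for the projection orthogonal to $q$. Along a differentiable curve in $\mathcal B$,

$$r\dot q=\Pi(\dot y\cdot\nabla q+\dot r\,w\cdot\nabla q).$$

For a unit vector $e\in\mathbb R^n$, the polynomial $e\cdot\nabla q$ is nonzero and has lower degree than $q$, so its projection is nonzero. By compactness, its length is bounded below. Hence

$$|\dot y|\le C(r\|\dot q\|+|\dot r|). \tag{9}$$

We use three facts from semialgebraic geometry (van den Dries, 1998): semialgebraic choice, cell decomposition, and uniform piecewise $C^1$ monotonicity. The last implies that the curves in a bounded semialgebraic family have uniformly bounded length.

Fix a coordinate $i$, project $\mathcal B$ to the $(r,y_i)$ plane, and choose a semialgebraic section. For small $r$, the projection is a finite union of graphs and of bands between graphs. Applied along the section, Equation 9 shows that each band has width $O(r)$ at fixed $r$.

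Choose a semialgebraic graph $y_i(r)$ in each piece. Integrating Equation 9 from $0$ to $r$ gives $|y_i(r)-y_i(0+)|=O(r)$. So for small $r$, the $i$th coordinate of any point of $\mathcal B$ is within $O(r)$ of a fixed finite set. Take $Z_0$ to be the product of these sets. ∎

### A.4 Every Map Is Good

**Lemma 10** *Every map is good.*

**Proof** We use downward induction on $k$. If $p\in\mathcal P_N$, then $\Gamma$ is empty. Assume the claim for $\mathcal P_{k+1}$, and let $p\in\mathcal P_k$. Take $\delta_0$ from Lemma 7 for $\mathcal P_{k+1}$, take $Z_0$ from Lemma 9, and put $Z=Z_0\times\mathbb R^k$.

Let $U$ be a closed ball in $B_3$. In this proof, constants may also depend on the map and on $U$, but never on the solution. For every solution on $B_3$, Lemmas 8 and 9 give

$$G_{\bar B(x,r)}(g_\theta)\le C(\theta/r)^\kappa\mathcal E(x,4r)\qquad\text{for }x\in U,\quad\theta\le r\le c\min(1,\operatorname{dist}(x,Z)). \tag{10}$$

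It remains to control the neighborhood of $Z$.

*Step 1: solutions are supermartingales off $Z$.* Let $v$ be a solution. Take a smooth cutoff $\chi$ that equals one on $\Gamma_{\theta/4}$, vanishes off $\Gamma_{\theta/2}$, and has $j$th derivatives $O(\theta^{-j})$. Put $\tilde v=\chi v^\theta+(1-\chi)v$. This operation preserves affine functions. Subtracting the best affine approximation, and using (F2) where $\chi\ne1$, we obtain

$$\tilde v=v\ \text{ off }\Gamma_{\theta/2},\qquad|\nabla^2\tilde v|\le Cg_\theta\ \text{ on }\Gamma_\theta . \tag{11}$$

Also $\tilde v\to v$ locally uniformly as $\theta\to0$. Apply Itô's formula to $\tilde v$ and use Equation 10. In the limit, $v(X_t)$ is a local supermartingale along every path while the path avoids $Z$.

*Step 2: a solution that is regular in $z$.* Let $v$ be a solution on $B_4$ with $|v|\le1$. Let $v_\delta$ equal $v$ on $\partial B_3$ and solve

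$$\delta\log\Big(\frac1{|A|}\sum_a\exp\big(\operatorname{tr}(\Sigma_a^\delta(y)\nabla^2v_\delta)/\delta\big)\Big)=0\qquad\text{in }B_3 .$$

This is a Bellman equation over randomized actions with an entropy penalty. It has a solution by (F2), and Schauder theory makes that solution smooth. The left side is within $\delta\log|A|$ of the maximum over $a$. By (F1) and boundary barriers, a subsequence converges uniformly to a solution $w$ on $B_3$, with $|w|\le1$ and $w=v$ on $\partial B_3$.

Let $\mathcal L$ be the linearized operator, and let $e$ be a unit vector in the $z$ directions. Convexity and differentiation of the equation give

$$\mathcal Lv_\delta\ge0,\qquad\mathcal L\partial_ev_\delta=0,\qquad\mathcal L\partial_e^2v_\delta\le0.$$

We apply Bernstein's method. Let $(F,F_0)$ be either $(|\partial_ev_\delta|,\,v_\delta+1)$ or $((\partial_e^2v_\delta)^-,\,\partial_ev_\delta)$. For a fixed cutoff $\chi$, wherever $F>0$ we have $\mathcal L(\chi^2F^2)\ge-CF^2$ and $\mathcal L(F_0^2)\ge cF^2$. For large $C'$, the function $\chi^2F^2+C'F_0^2$ therefore has no interior maximum at which $F>0$. This bounds $F$ locally, first for the first pair and then for the second.

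By (F1), $\partial_ev_\delta$ is also locally bounded in $C^\alpha$. Hence, on compact subsets and with uniform constants, $w$ is Lipschitz and semiconvex in $z$, and $\nabla_zw$ is $C^\alpha$.

*Step 3: the estimate near $Z$.* For the function $w$, let $g_r^Z=r^{-2}\mathcal E(x,r)\mathbf 1\{\operatorname{dist}(x,Z)\le r\}$. We claim that, for some $\kappa'>0$ and all small $r$,

$$G_U(g^Z_r)\le Cr^{\kappa'}. \tag{12}$$

It suffices to treat one component of $Z$, which we translate to $\{y=0\}$.

**The case $n=1$.** Consider a cylinder $|y|\le r$, $|z-z_0|\le r$. After subtracting an affine function, $w$ vanishes at $(\pm r,z_0)$ and satisfies $|w(y,z)-w(y,z_0)|\le b:=Cr^{1+\alpha}$. The functions

$$\pm w+3b\,(2N\Lambda^2y^2-|z-z_0|^2)/r^2$$

obey the maximum principle, because each $v_\delta$ solves a homogeneous linear equation with coefficients in $\mathcal S$. Their maximum cannot have $|z-z_0|=r$, since replacing $z$ by $z_0$ would increase it. It is thus attained at $|y|=r$, which gives $|w|\le Cb$ on the cylinder.

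Therefore $g_r^Z\le Cr^{\sigma-1}\mathbf 1\{|y|\le r\}$. Itô's formula for $\sqrt{y^2+r^2}$ bounds the mean time spent in this slab by $Cr$, and Equation 12 follows.

**The case $n\ge2$.** Put $\psi(y,z)=w(y,z)-w(0,z)$ and $r_i=16^{-i}$. For large $i$, define

$$\omega_i(z)=r_i+\max_{|y|\le r_i}|\psi(y,z)|,\qquad f_i=r_i^{-2}\omega_i(z)\mathbf 1\{|y|\le r_i\}.$$

Since $w$ is Lipschitz in $z$, the function $\omega_i$ changes by a bounded factor over distances $O(r_i)$. Also $g_r^Z\le Cf_i$ when $r_{i+1}<2r\le r_i$. It is enough to show that $G_U(f_i)$ decays geometrically.

By Step 1 and semiconvexity, $\psi(X_t)-Ct$ is a local supermartingale off $Z$. For $b>0$, the negative part $(\psi+b)^-$ vanishes near $Z$. Tanaka's formula then shows that $(\psi+b)^-(X_t)+Ct$ is a submartingale, including at visits to $Z$. Letting $b\to0$, so is $\psi^-(X_t)+Ct$.

Fix $j$ and $x=(y,z)$ with $|y|\le2r_j$. Stop this submartingale when the path leaves $\bar B(x,11r_j)$, and let $\Psi$ be its increasing part in the Doob–Meyer decomposition. Then

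$$\mathbb E\Psi_\infty\le C\omega_{j-1}(z). \tag{13}$$

We will charge the visits at all finer scales to $\Psi$. For a large constant $K_0$, call scale $i$ *active* at $z'$ if

$$\omega_i(z')\ge K_0r_i\qquad\text{and}\qquad\omega_{i-1}(z')\le512\,\omega_i(z').$$

At an inactive scale, either $f_i\le K_0r_i^{-1}\mathbf 1\{|y|\le r_i\}$ or $f_i\le f_{i-1}/2$. Hence, pointwise and for every $J$,

$$\sum_{i=j}^Jf_i\le f_{j-1}+\frac{CK_0}{|y|}+2\sum_{i=j}^Jf_i\mathbf 1\{i\text{ active}\}. \tag{14}$$

Up to the exit from $\bar B(x,r_j)$, the first two terms have expected integral $O(\omega_{j-1}(z))$. For the second, apply Itô's formula to $\sqrt{|y|^2+b}$, use $n\ge2$, and let $b\to0$.

Now suppose scale $i\ge j$ is active at $z'$, and write $x_0=(0,z')$ and $\omega=\omega_i(z')$. The function $w-w(x_0)$ has size at least $\omega/2$ somewhere in $\bar B(x_0,r_i)$. Apply Harnack's inequality to $\max w-w$ and $w-\min w$ on $B(x_0,2r_i)$. This gives points $x^\pm\in\bar B(x_0,2r_i)$ with

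$$\pm(w(x^\pm)-w(x_0))\ge c\omega.$$

By activity, $w$ oscillates by $O(\omega)$ on $B(x_0,4r_i)$. By (F1), it varies by at most $c\omega/4$ on balls $B(x^\pm,c'r_i)$, where $c$ and $c'$ do not depend on $K_0$. On these balls $\psi=w-w(x_0)+O(r_i)$. Fixing $K_0$ large, we get $\pm\psi\ge c\omega/2$ on them. In particular, they miss $Z$.

Start a *block* whenever the path is at a point $(y',z')\in\bar B(x,r_j)$ with $|y'|\le r_i$ and $i$ active at $z'$, unless a block of scale $i$ is already running. End the block when the path has moved distance $10r_i$. The conditional mean integral of $f_i$ over a block is $O(\omega)$.

By (F3), with probability bounded below the path reaches $B(x^+,c'r_i/2)$ during the block. From there, again with probability bounded below, it reaches $B(x^-,c'r_i/2)$ before the block ends and without leaving

$$\{c'r_i/4\le|y|\le4r_i\}.$$

Here we use $n\ge2$, which makes this region connected. The second leg starts with $\psi^-=0$ and, if it succeeds, ends with $\psi^-\ge c\omega/2$. By optional stopping, the conditional mean increase of $\Psi$ during the block, counting only times in this region, is at least $c''\omega$.

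These regions have bounded overlap as $i$ varies. Summing over blocks and scales, and using Equations 13 and 14, we obtain

$$G_{\bar B(x,r_j)}\Big(\sum_{i=j}^Jf_i\Big)\le C\omega_{j-1}(z)\le Cr_j^2\inf_{\bar B(x,r_j)}f_{j-1}.$$

If $|y|>2r_j$, the left side is zero.

For a fixed path, let $T_j(U)=\mathbb E\int_0^{\tau_U}\sum_{i=j}^Jf_i$, and let $U'$ be the closed $r_j$-neighborhood of $U$. Equation 7 gives

$$T_j(U)\le C\,\mathbb E\int_0^{\tau_{U'}}f_{j-1}\le C\big(T_{j-1}(U')-T_j(U)\big).$$

Therefore $T_j(U)\le\frac C{1+C}T_{j-1}(U')$. Iterate down to a fixed large index $j_0$. The enlargements are summable and stay in a compact subset of $B_3$, and the first inequality above bounds $T_{j_0}$ uniformly in $J$. This gives geometric decay and proves Equation 12.

*Step 4: combining the estimates.* Split $U$ into dyadic shells $r/2<\operatorname{dist}(x,Z)\le r$. For small $r\ge C\theta$, use Equation 10 on balls of radius $cr/4$, followed by Equations 7 and 12. The shell contributes at most $C(\theta/r)^\kappa r^{\kappa'}$ to $G_U(g_\theta)$.

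The region within $C\theta$ of $Z$ contributes $O(\theta^{\kappa'})$ by Equation 12. The region at a fixed positive distance contributes $O(\theta^\kappa)$. Thus $G_U(g_\theta)\to0$, uniformly over the functions $w$ of Step 2.

*Step 5: $v=w$.* Write $v$ as a limit of classical $\delta_i$-solutions $v_i$ with $\delta_i\to0$. Choose a Borel feedback action. Let $X^i$ solve the stochastic equation with the corresponding coefficients of Equation 6 for $v_i$, extended as Brownian motion outside $B_4$. This is a $\delta_i$-path.

First let the feedback attain the maximum in the equation for $v_i$. Then the drift of $v_i(X^i)$ is $o(1)$. By Equation 11, the drift of $\tilde w(X^i)$ is at most $Cg_\theta+o(1)$, where $g_\theta$ is computed for $w$. Stop at $\tau_U$, let $i\to\infty$ using Equation 8, and then let $\theta\to0$ using Step 4. This gives $v-w\le\max_{\partial U}(v-w)$ on $U$.

Next let the feedback maximize $\operatorname{tr}(\Sigma_a\nabla^2w)$ off $\Gamma$. The drift of $v_i(X^i)$ is now at most $o(1)$, and that of $\tilde w(X^i)$ is at least $-Cg_\theta-o(1)$. The same limits give $v-w\ge\min_{\partial U}(v-w)$.

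Letting $U$ increase to $B_3$ shows that $v=w$ there. Step 4 with $U=\bar B_2$ now says that the map is good. ∎

### A.5 Proof of Lemma 5

Let $\chi_r$ be a $1/r$-Lipschitz cutoff that equals one on $\Gamma_r$ and vanishes off $\Gamma_{2r}$. By (F2) on growing balls, there is a bounded solution $\Phi\ge0$ of

$$\Phi=\sup_{a,\ \Sigma\in\mathcal S,\ |b|\le\Lambda}\Big[\tfrac12\operatorname{tr}\big(((1-\chi_\delta)\hat\Sigma_a^\delta+\chi_\delta\Sigma)\nabla^2\Phi\big)+b\cdot\nabla\Phi\Big]+\chi_d\,m .$$

Choosing $\Sigma=\hat\Sigma_{a,t(s)}$ and $b=\hat\beta_{a,t(s)}$ gives $L_a\Phi+m\mathbf 1_{\Gamma_d}\le\Phi$. It suffices to prove $\Phi\le Cd^\kappa$, since (F2) at scale $\delta$ then gives the $C^{2,\alpha}$ bound.

We apply Lemma 8 with $k=0$, as Lemma 10 permits. Take $v=u$ and the class of Itô processes whose covariance rate lies in $\operatorname{conv}\{\hat\Sigma_{a,t(X_t)}:a\in A\}$ off $\Gamma_{2\delta}$.

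Because $u$ is $C^\alpha$, its best affine approximation at scale $r$ has slope $O(r^{\alpha-1})$. After rescaling and normalizing, Equation 3 has drift $O(r)$ and source $O(r^{1+\alpha}/r^{1+\sigma})$. So, for a small constant $r_0$, every $(x,r)$ with $2\delta/\delta_0\le r\le r_0$ is admissible. Hence

$$G_{\bar B(x,r_0)}(g_\theta)\le C\theta^\kappa\qquad\text{for }2\delta\le\theta\le r_0 .$$

For $x\in\Gamma_{2d}$, let $\theta$ be the smallest of $2\delta,4\delta,8\delta,\dots$ with $x\in\Gamma_\theta$. The coefficients of $L_a^\delta$ and the rewards $R^\delta$ are $C/\theta$-Lipschitz on $B(x,\theta/4)$. Applying (F2) to $u-\ell$, with $\ell$ the best affine approximation on $B(x,\theta)$, gives $m(x)\le Cg_\theta(x)$. Summing over these $\theta\le4d$ yields $G_{\bar B(x,r_0)}(\chi_dm)\le Cd^\kappa$.

Finally, run the diffusion that attains the supremum in the equation for $\Phi$, from $x$ until its exit time $\tau$ from $\bar B(x,r_0)$. It belongs to our class, so

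$$\Phi(x)\le Cd^\kappa+\mathbb E[e^{-\tau}]\sup\Phi.$$

Bounded coefficients give $\mathbb Ee^{-\tau}\le1-c$, and the lemma follows. ∎

## Appendix B. The Gaussian Value Function

### B.1 Proof of Lemma 3

By Equation 2, $L^h_aW\le2$ for every action, and $|L^h_aW|\le2$ for a greedy action. Fix $x_0$, and let $\operatorname{osc}(r)$ be the oscillation of $W$ on $B(x_0,r)$.

Let $h^{1/4}\le r\le c$. On a set $E$ filling at least half of $B(x_0,r)$, the function $W$ lies on one side of its midrange over $B(x_0,6r)$. Let $E'$ be the closed set of points $x$ such that $E$ fills at least a fraction $2^{-N-2}$ of $B(x,\sqrt h)$. By Fubini's theorem, $|E'|\ge|B_r|/4$.

Start the greedy Gaussian chain in $B(x_0,r)$, and interpolate each step by Brownian motion to obtain an Itô process. By (F3), it hits $E'$ before leaving $B(x_0,4r)$ with probability at least $c$. With probability bounded below, the step in progress then ends within $C\sqrt h$ of the hitting point, and the next step lands in $E$.

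Stop the chain when it enters $E$ or leaves $B(x_0,5r)$. This takes $O(r^2/h)$ steps on average. Steps longer than $r$ have probability at most $Ce^{-c/\sqrt h}$, and contribute $O(Sr^2)$ to the expected final value. Optional stopping gives

$$\operatorname{osc}(r)\le(1-c)\operatorname{osc}(6r)+CSr^2.$$

Iterating proves the Hölder bound.

We always have $S\le1+1/\lambda$. Suppose the model is steerable. By the Hölder bound, there is a constant $r_1$ such that $\operatorname{osc}(r_1)\le S/2$ for small $h$. Translate $x_0$ to the origin, and choose at each $x$ an action with $\hat\beta\cdot x\le-|x|/\Lambda$. Put

$$\varphi(x)=C_3\sqrt{1+|x|^2}-C_4e^{-C_5|x|^2}.$$

Choosing $C_3$ and $C_5$ large, and then $C_4$ large, gives $L_a\varphi\le-3$ for $|x|\ge r_1$. For small $h$, Taylor's theorem gives $L^h_a\varphi\le-2$ there.

The chain therefore reaches $B_{r_1}$ almost surely, and $W+\varphi$ is a supermartingale until it does. Hence

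$$W(x_0)-W(x)\le S/2+C(1+|x-x_0|).$$

As $x$ and $x_0$ are arbitrary, $S\le S/2+C$. ∎

### B.2 Proof of Lemma 4

We use a blow-up argument in the manner of Avellaneda and Lin (1987) and Simon (1997). Put $V(y)=W(s+dy)-W(s)$, so that $|V(y)|\le1+|y|$. On $B_1$, the function $V$ satisfies

$$\max_a\,[L_a^{h'}V+F_a]=0,\qquad|F_a(y)-F_a(0)|\le C(|y|+|V(y)|).$$

Here $h'=h/d^2$, and the Gaussian steps have constant parameters.

Let $e(t)$ be the uniform distance on $B_t$ from $V$ to the quadratic polynomials. For a small constant $r_0$, put $\Theta=2r_0^{-3}$. Say that $r$ is *controlled* if $e(t)\le\Theta t^{2+\sigma}$ for all $t\ge r$. The radius $r_0$ is controlled.

If $r\le r_0$ is controlled, telescoping the best approximations on dyadic balls gives a quadratic $Q$ with coefficients $O(\Theta)$ and

$$|V(y)-Q(y)|\le C\Theta(r+|y|)^{2+\sigma}, \tag{15}$$

where $C$ does not depend on $r_0$. We claim that, for a suitable $r_0$, every controlled $r\in[\sqrt{h'}/r_0,\,r_0]$ satisfies $e(r)\le\Theta(r/2)^{2+\sigma}$. Then $r/2$ is controlled as well. Repeating this reaches a controlled radius $O(\sqrt{h'})$, and Equation 15 proves the lemma.

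If the claim fails, take counterexamples with $r_0\to0$, and put

$$w(y)=\frac{(V-Q)(ry)}{\Theta r^{2+\sigma}}.$$

Then $|w|\le C(1+|y|)^{2+\sigma}$, and $w$ is at distance at least $1/8$ from the quadratics on $B_1$. On $B_{1/r}$,

$$\max_a\big[L_a^{h''}w+c_a+O\big(r^{1-\sigma}(1+|y|)^3\big)\big]=0,$$

where the $c_a$ are constants, $h''=h'/r^2\to0$, and the drifts tend to zero.

Run the chain for unit time, stopping if it leaves $B_{1/r}$. The probability of stopping early tends to zero, and all moments of the chain are bounded. Using a constant action gives $c_a\le C$. Using maximizing actions gives $\max_ac_a\ge-C$.

Next run two chains, from $y$ and $y'$ in a fixed ball, both using the actions that are maximizing for the first. Couple their Brownian interpolations by reflection in the metric of the current covariance (Lindvall and Rogers, 1986). Their difference stays parallel to $y-y'$, and is a martingale with variance rate bounded below until it vanishes. They therefore fail to meet with probability $O(|y-y'|)+o(1)$. The terms $c_a$ cancel, so the Cauchy–Schwarz inequality and symmetry give

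$$|w(y)-w(y')|\le C|y-y'|^{1/2}+o(1),$$

with $C$ depending on the ball.

Along a subsequence, $w$ converges locally uniformly, the covariances converge, and each $c_a$ converges or tends to $-\infty$. Discard the actions of the latter kind. The operators $L_a^{h''}$ are monotone and consistent, and their Gaussian tails make the polynomial growth of $w$ harmless. As in Barles and Souganidis (1991), the limit is a viscosity solution on $\mathbb R^N$ of

$$\max_a\big[\tfrac12\operatorname{tr}(\Sigma_a\nabla^2w)+c_a\big]=0.$$

By (F2), the $C^\alpha$ seminorm of its Hessian on $B_t$ is $O(t^{\sigma-\alpha})$, which tends to zero as $t\to\infty$. The limit is thus a quadratic polynomial, a contradiction. ∎
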